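\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}{Definition}[section]
\newenvironment{proof}{\par\noindent{\bf Proof:} }{\hfill$\Box$\par\medskip}

\begin{document}

\title{The Limits of Rational Competitive Analysis in Repeated Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In rational competitive analysis an agent minimizes his worst-case regret,
assuming only that his opponent avoids weakly dominated strategies.
Tennenholtz proposed to reduce this problem for a finitely repeated game to the
one-shot game, when each player's highest payoff is at least twice his second
highest. We show that no efficient reduction exists if this gap condition is
dropped. For deterministic strategies, with the payoffs and the number of rounds
written in binary, finding even the first move of an optimal strategy is
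EXPTIME-hard. This holds when the agent has two actions and the opponent has a
fixed number of actions. For games of unrestricted size in which the opponent's
payoffs are distinct, the problem is PSPACE-complete when the number of rounds is
written in unary. For such games we also find the price of lowering the factor 2
to $1+\varepsilon$. The optimal regret can then be computed in time
$N^{O(1/\varepsilon)}$ on inputs of length $N$. Under the exponential time
hypothesis the order of this exponent is optimal, even for approximating the
regret within an arbitrary factor.
\end{abstract}

\section{Introduction}

Competitive analysis judges a strategy by comparing it with what could have been
done in hindsight \cite{BE}. In its additive form, it tells an agent to minimize
his largest possible regret. When the environment is another agent, some of its
behaviors can be ruled out. Tennenholtz \cite{Ten} suggested ruling out exactly
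the weakly dominated ones, and called the resulting approach {\em rational
competitive analysis}.

The most general statements of \cite{Ten} are its folk theorems for finitely
repeated games. They prescribe a strategy that is read off the one-shot game and
ignores the history of play. They assume a {\em gap condition}: each player's
highest payoff is at least twice his second highest. The prescription itself is
not always optimal (see section 2), but the hope behind it is natural. Classical
minimax regret in a repeated game is easy to compute, and a single round of
deleting dominated strategies looks like a mild change. Is there, then, some
simple rule that works in all games? If not, how far can the factor 2 be lowered?

To see where a difficulty might come from, consider a game that is played a
hundred times. Suppose that the opponent opens with an action that costs him
almost as much as a hundred rounds of safe play. His strategy can be undominated
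only if, for some behavior of the agent, the later rounds make up for this
expense. As long as the agent keeps to the only line of play on which that can
still happen, the opponent is bound by a budget. The agent can exploit this
budget, but to do so optimally he must keep track of it. Hence, although the game
has no state, the rationality assumption supplies one. We show that this state
can hold the configuration of a computation.

This gives the following results for two-player games. The agent is deterministic
unless we say otherwise, and payoffs are written in binary. As in \cite{Ten}, the
opponent's payoffs are distinct. We write $l$ for the number of rounds and $N$
for the length of the input.
\begin{enumerate}
\item With $l$ in binary, computing the optimal regret, or the first move of an
optimal strategy, is EXPTIME-hard for stage games of a fixed size in which the
agent has two actions. In particular, and without any complexity assumption, it
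cannot be done in polynomial time.
\item With $l$ in unary, and no bound on the size of the stage game, comparing
the optimal regret with a given number is PSPACE-complete.
\item There are games of size polynomial in $l$ in which every optimal strategy
needs $2^{\Omega(l)}$ memory states.
\item If the opponent's highest payoff is at least $1+\varepsilon$ times his
second highest, $0<\varepsilon\leq1$, then the optimal regret can be computed in
time $N^{O(1/\varepsilon)}$. Under the exponential time hypothesis, time
$N^{\Omega(1/\varepsilon)}$ is needed for small $\varepsilon$ just to decide
whether it is zero. This lower bound also holds for a randomizing agent.
\end{enumerate}

The closest earlier work concerns games on graphs. Regret minimization in such
games was studied by Filiot, Le Gall and Raskin \cite{FLR}, following Halpern and
Pass \cite{HP}. Hunter, P\'erez and Raskin \cite{HPR} proved PSPACE-hardness and
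EXPTIME-hardness results for opponents that are restricted to be memoryless or
oblivious. There the state space is a part of the input, and the restriction does
not come from the opponent's payoffs. Undominated strategies in games on graphs
were characterized by Berwanger \cite{Ber}, Brenguier et al.\ \cite{BPRS} and
Basset et al.\ \cite{BGRS}. We borrow their method of comparing the best case of
a strategy with the worst case of an alternative. Borgs et al.\ \cite{Myth} found
a computational obstacle to the classical folk theorem, namely PPAD-hardness of
equilibria in three-player infinitely repeated games. We know of no earlier lower
bound for playing against an undominated opponent in a repeated matrix game. The
idea that a costly move constrains a player's later behavior is the
``burning money'' argument of van Damme \cite{vD} and of Ben-Porath and Dekel
\cite{BD}; see Osborne \cite{Osb} for such reasoning in repeated games.

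In section 2 we present the model. In section 3 we describe target games, which
serve as our source of hard instances. Section 4 contains the main construction,
which embeds a target game in a repeated game. In section 5 we derive the lower
bounds for general games. Then, in section 6, we turn to upper bounds and to the
gap condition.

\section{Repeated games}

In a two-player game $G$ the {\em agent} (player 1) chooses a column $b$, and the
{\em opponent} (player 2) simultaneously chooses a row $a$. The payoffs
$u_1(a,b)$ and $u_2(a,b)$ are non-negative integers. Throughout the paper there
are at least two columns, and the entries of $u_2$ are distinct.

\begin{definition}
In the repeated game $(G,l)$ the game $G$ is played for $l$ rounds, and the
payoff $U_i$ of player $i$ is the sum of his payoffs in these rounds. A strategy
assigns an action to each sequence of fewer than $l$ actions of the other player.
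A strategy $\tau$ of the opponent weakly dominates $\sigma$ if
$U_2(s,\tau)\geq U_2(s,\sigma)$ for all strategies $s$ of the agent, with strict
inequality for some $s$. A strategy is {\em rational} if no strategy weakly
dominates it.
\end{definition}

\begin{definition}
Let $Reg(s,\sigma)=\max_{s'}U_1(s',\sigma)-U_1(s,\sigma)$, and let $R(s)$ be the
maximum of $Reg(s,\sigma)$ over all rational $\sigma$. The {\em rational regret}
of the game is $R(G,l)=\min_s R(s)$. A strategy that attains this minimum is
{\em rationally competitive}. It is {\em perfect} if, after every sequence of
$t<l$ rows, its continuation is rationally competitive in $(G,l-t)$.
\end{definition}

These are the notions of \cite{Ten}, where perfection is included in the
definition for repeated games. The games of section 5 all have perfect
strategies, so the results there hold with or without this requirement.

\begin{definition}
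Let $h_i$ be the largest entry of $u_i$, and let $sh_i$ be the largest of the
remaining entries. Player $i$ has {\em gap} $\kappa$ if
$h_i\geq\kappa\cdot sh_i$.
\end{definition}

Theorem 5.1 of \cite{Ten} assumes that both players have gap 2. It tells the
agent to play the minimax regret action of $G$ in the first $l-1$ rounds, and the
rationally competitive action of $G$ in the last one. We do not rely on this
statement, which fails in the following example. Let $G$ be symmetric with
actions $p$ and $q$. Action $p$ earns 10 against $p$ and 0 against $q$, while $q$
earns 2 against $p$ and 3 against $q$. For $l=2$ the prescription is to play $p$
twice. Let $\sigma$ open with $q$ and then play the action that the agent did not
open with. This strategy is rational: to match it against the sequence $q,p$ one
must open with $q$ and answer $q$ with $p$, and to match it also against $p,q$
one must answer $p$ with $q$. The prescription has regret 13 against $\sigma$,
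whereas playing $p$ and then $q$ never has regret above 11.

The gap condition does make the problem tractable, as we will see in section 6.
Our main concern is what happens when it is weakened.

\section{Target games}

\begin{definition}
A {\em target game} $(W_0,W_1,B,L)$ consists of two non-empty finite sets of
non-negative integers, called weights, and of integers $B\geq0$ and $L\geq2$. In
each of $L$ rounds the agent names a bit $b$, and the opponent then picks a
weight from $W_b$. The opponent wins if the $L$ weights add up to exactly $B$.
Otherwise the agent wins.
\end{definition}

We say that a player wins a game if he has a winning strategy in it. Target games
are a bounded-horizon relative of countdown games \cite{JSL} and of robot games
\cite{AR}. It is easier to program in a model that has states.

\begin{definition}
A {\em counter game} has a finite set $Q$ of states, $d$ integer counters, an
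initial state and initial counter values. For each state and each bit there is a
set of moves $(z,q')$, where $z\in\{-1,0,1\}^d$ and
$q'\in Q\cup\{\mathit{halt}\}$. In each step the agent names a bit, and the
opponent picks a move for the current state and that bit. Then $z$ is added to
the counters and the state becomes $q'$. The opponent wins if and only if
$\mathit{halt}$ is reached with all counters equal to zero.
\end{definition}

The next claim removes the states by storing them in extra coordinates, a device
used in \cite{AR} and \cite{LW}.

\begin{claim}\label{counter}
Consider a counter game with $\nu$ moves in total, and let $L\geq2$ bound the
absolute values of its initial counters. In time polynomial in the size of the
game and in $\log L$ one can construct a target game with $L$ rounds, which the
opponent wins if and only if he can force a win in the counter game within $L$
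steps. It has $|W_0|+|W_1|\leq4\nu+2$, and its numbers have
$O((|Q|+d)\log L)$ bits.
\end{claim}

\begin{proof}
Make four copies of each state, recording the last bit named (initially 0) and
the parity of the number of steps. Now no move leads from a state to itself, and
all moves into a given state belong to the same bit. Represent state $q$ and
counters $x$ by the vector $(e_q,x)\in\mathbb{Z}^{d'}$, where $d'=4|Q|+d$, the
$e_q$ are distinct unit vectors, and $e_{\mathit{halt}}=0$. Let $V_b$ consist of
the zero vector and of the vectors $(e_{q'}-e_q,z)$, for all moves $(z,q')$ of
all states $q$ for the bit $b$.

Consider the game that starts at the vector $v_0$ of the initial position, and in
which, $L$ times, the agent names $b$ and the opponent adds a vector from $V_b$.
The opponent wishes to end at 0. If he can win the counter game within $L$ steps,
he does so here and then adds zero vectors.

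Otherwise, let the agent follow a strategy that prevents such a win, ignoring
rounds in which the zero vector is added. If all the other vectors are legal
moves, the final vector is not 0. Suppose that at some point the opponent first
uses a move of a state $p$ that is not the current one. Coordinate $p$ then
becomes $-1$. At most one of $V_0,V_1$ contains a vector that increases this
coordinate. From then on the agent names a bit whose set contains none, and again
the final vector is not 0.

Finally, let $K=2L+1$ and $\phi(v)=\sum_{i=0}^{d'-1}v_iK^i$. The entries of a
final vector $v$ are smaller than $K$ in absolute value, so $\phi(v)=0$ only if
$v=0$. Take $W_b=\{K^{d'}+\phi(v):v\in V_b\}$ and $B=LK^{d'}-\phi(v_0)$.
\end{proof}

\section{From target games to repeated games}

Fix a target game. We may assume that $B$ and all the weights are even, and that
$W_0$ and $W_1$ have the same maximum $M>B$. Indeed, we can double $B$ and the
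weights, and then add a large even weight to both sets; an opponent who uses it
loses. Put
\[
l=L+2,\qquad g=lM,\qquad \delta=4g,\qquad B_0=B,\qquad B_1=LM,
\]
\[
\mu_0=0,\qquad \mu_1=g+\min W_1,\qquad
f_b=\mu_b+(l-1)\delta-Lg-B_b-1 .
\]
Notice that $B_b+1<g$, and hence $f_b\geq3(l-1)g$.

We describe the game $G$ by the {\em costs} of the opponent and the {\em losses}
of the agent. It has two columns and the following rows.
\[
\begin{array}{l|cc|cc}
 & \multicolumn{2}{c|}{\mbox{opponent's cost}}
 & \multicolumn{2}{c}{\mbox{agent's loss}}\\
 & \mbox{column }0 & \mbox{column }1 & \mbox{column }0 & \mbox{column }1\\ \hline
Z & \delta & \delta & -g & 0\\
T & 0 & 3\delta & 0 & 0\\
P_{0,w}\ (w\in W_0) & g+w & l\delta & 2g+w & 0\\
P_{1,w}\ (w\in W_1) & l\delta & g+w & 0 & 2g+w\\
F_0 & f_0 & 2l\delta & 3g-B_0 & 0\\
F_1 & 2l\delta & f_1 & 0 & 3g-B_1-1
\end{array}
\]
Row $Z$ is the opponent's safe action, the rows $P_{b,w}$ are the moves of the
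target game, and the rows $F_b$ burn money. The least cost in column $b$ is
$\mu_b$.

The agent's payoff is $3g$ minus his loss, so he has gap $4/3$. The opponent's
payoff is $2l\delta$ minus his cost, with ties broken as follows. If the matrix
has $e$ entries, multiply these payoffs by $le$, and add the numbers
$0,\ldots,e-1$, one to each entry, giving $e-1$ to $(T,0)$. Every entry other
than $(T,0)$ costs at least $g$, and $2l\delta=8lg$, so the opponent has gap
$1+\frac1{8l}$. Over $l$ rounds the added numbers amount to less than one unit of
cost. All the strict comparisons of the opponent's costs below hold with a margin
of at least 1. We can therefore work with the table as it stands.

A round is a {\em hit} if the agent plays $b$ and the opponent plays $P_{b,w}$ (a
{\em $P$-hit} of weight $w$) or $F_b$ (an {\em $F$-hit}, or an $F_b$-hit). Any
other round is a {\em miss}. In order to treat sub-games as well, we number the
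rounds of $(G,r)$, $r\leq l$, by $l-r+1,\ldots,l$. We first show what a rational
opponent cannot do.

\begin{claim}\label{budget}
The following hold in every play of $(G,r)$ that is consistent with a rational
strategy $\sigma$.
\begin{enumerate}
\item The row in round $l$ is $Z$, $T$, or some $P_{1,w}$.
\item Let $t\leq t'\leq l-1$. If round $t$ is an $F_b$-hit and rounds
$t+1,\ldots,t'$ are hits, then the latter are all $P$-hits. If in addition
$t'=l-1$, then $t=1$ and their total weight is at most $B_b$.
\end{enumerate}
\end{claim}

\begin{proof}
In $G$, row $T$ strictly dominates $P_{0,w}$ and $F_0$, and row $Z$ strictly
dominates $F_1$. This gives part 1.

For part 2, consider the history just before round $t$. We claim that the agent
has a continuation, starting with column $b$, in which the cost of $\sigma$ in
rounds $t,\ldots,l$ is at most $\mu_b+(l-t)\delta$. Suppose not. Modify $\sigma$
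from this history on, so that it plays the cheapest row of column $b$ and then
always $Z$. If the agent plays $b$ in round $t$, this costs $\mu_b+(l-t)\delta$,
which is less than $\sigma$ can cost. If he plays $1-b$, it costs at most
$l\delta+(l-1)\delta$, while $\sigma$ costs at least $2l\delta$. So $\sigma$ is
dominated, a contradiction.

Since $\mu_b+(l-t)\delta<l\delta$, in this continuation the agent meets every row
$P_{b',w}$ or $F_{b'}$ with column $b'$. By induction on the round, it therefore
coincides with the given play up to round $t'$. Hence the cost of rounds
$t+1,\ldots,t'$ of the given play is at most
\[
\mu_b+(l-t)\delta-f_b=Lg+B_b+1-(t-1)\delta .
\]
This is less than $(l-1)g$, so none of these rounds is an $F$-hit. If $t'=l-1$,
they are $L-(t-1)$ $P$-hits, and their total weight is at most
$B_b+1-3(t-1)g$. This forces $t=1$. The total weight and $B_b$ are even, so the
total weight is at most $B_b$.
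\end{proof}

Next we show that the whole budget can be spent. Given a play $\pi$, let
$\sigma_\pi$ be the strategy that plays the rows of $\pi$ as long as the agent
has played the columns of $\pi$, and plays $Z$ at all other histories.

\begin{claim}\label{trigger}
The strategy ``always $Z$'' is rational. So is $\sigma_\pi$, if $\pi$ is a play
of $(G,r)$ that ends with $(T,0)$, and whose earlier rounds are either
\begin{enumerate}
\item all $P$-hits, or
\item an $F_b$-hit followed by $L$ $P$-hits of total weight $B_b$.
\end{enumerate}
\end{claim}

\begin{proof}
It suffices to show that every other strategy $\tau$ is strictly worse against
some randomized strategy of the agent, since it is then strictly worse against
some pure one. Let $\rho_0$ choose the columns uniformly and independently.
Against a uniform column, $Z$ costs $\delta$ and every other row costs at least
$3\delta/2$ in expectation. This settles the case of ``always $Z$''. It also
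settles the case of $\sigma_\pi$ and a strategy $\tau$ that is consistent with
$\pi$, because such a $\tau$ differs from $\sigma_\pi$ only where $\sigma_\pi$
plays $Z$.

Now suppose that $\tau$ first departs from $\pi$ in round $t$, where $\pi$ has
column $b_t$. Let $\rho$ follow $\pi$ as long as the opponent has done so, and
choose uniform columns afterwards. Against $\rho$, the expected cost of $\tau$ in
rounds $t,\ldots,l$ is at least $\mu_{b_t}+(l-t)\delta$, and it is at least $g$
if $t=l$. The cost of $\sigma_\pi$ in these rounds is 0 if $t=l$, and at most
$(l-t)(g+M)$ if round $t$ is a $P$-hit. If round $t$ is the $F_b$-hit, it is
$f_b+Lg+B_b=\mu_b+(l-1)\delta-1$. In each case $\tau$ is strictly
worse.\footnote{In fact $\sigma_\pi$ is the unique best reply to a mixture of
$\rho$ and $\rho_0$ that gives $\rho_0$ a small positive weight. Hence all our
lower bounds remain valid if domination by mixed strategies is allowed.}
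\end{proof}

A strategy of the agent that opens with column 0 {\em induces} a strategy in the
target game: feed it the row $F_0$, and then the row $P_{b,w}$ whenever it names
$b$ and the opponent picks $w$. Let $\Theta=(3l-2)g$.

\begin{theorem}\label{reduction}
The game $(G,l)$ has a perfect strategy. Moreover:
\begin{enumerate}
\item If the opponent wins the target game, then $R(G,l)=\Theta-1$, and every
rationally competitive strategy opens with column 1.
\item Otherwise $R(G,l)\leq\Theta-2$, and every rationally competitive strategy
opens with column 0 and induces a winning strategy in the target game.
\end{enumerate}
\end{theorem}

\begin{proof}
Say that a strategy {\em ends with 0} if it always plays column 0 in round $l$.
By Claim \ref{budget}(1), against a rational opponent column 0 is a best reply in
that round, and its loss is at most 0. So making a strategy end with 0 does not
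increase its regret.

We start with upper bounds. Let $2\leq r\leq l$, let $s$ be a strategy in $(G,r)$
that ends with 0, and let $\sigma$ be rational. Define the {\em charge} of a
round before round $l$ as the loss of $s$ in it, plus $g$ if it is the opening
round and its row is $Z$. The total loss of a best reply to $\sigma$ is at least
$-rg$, and it is at least $-(r-1)g$ unless $\sigma$ opens with $Z$. Hence
\[
Reg(s,\sigma)\leq X,\qquad\mbox{where } X=(r-1)g+\mbox{total charge}.
\]
The charge is at most $g$ for a miss, $2g+M$ for a $P$-hit, and $3g$ for an
$F$-hit. Suppose that every $F$-hit is followed by a miss before round $l$, with
no $F$-hit in between. Pairing each $F$-hit with the next miss, we get
\begin{equation}\label{one}
X\leq(r-1)(3g+M).
\end{equation}
For $r=l$ the right-hand side is $\Theta-M\leq\Theta-2$. By Claim
\ref{budget}(2), the only other possibility is that $r=l$ and the play starts
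with an $F_b$-hit and $L$ $P$-hits of total weight $w\leq B_b$. Then
\begin{equation}\label{two}
X=(l-1)g+(3g-B_b-b)+2Lg+w=\Theta-b-(B_b-w).
\end{equation}

For a lower bound, let $s$ be any strategy in $(G,l)$. Suppose that it is
consistent with an $F_b$-hit followed by $L$ $P$-hits of total weight $B_b$. Let
$\pi$ consist of these rounds followed by $(T,0)$. By Claim \ref{trigger},
$\sigma_\pi$ is rational. Against it $s$ loses $\Theta-b-(l-1)g$. By opening with
$1-b$ and then always playing 0, the agent would have lost $-(l-1)g$. Thus
$R(s)\geq\Theta-b$.

If $s$ opens with 1, such a play is obtained by using the weight $M$ in every
round. So $R(s)\geq\Theta-1$, and by (\ref{one}) and (\ref{two}) equality holds
if $s$ ends with 0. If $s$ opens with 0 and induces a strategy that is not
winning, then $R(s)\geq\Theta$. If it opens with 0, induces a winning strategy
and ends with 0, then $w\leq B_0-2$ in (\ref{two}), and so $R(s)\leq\Theta-2$.
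Every strategy in the target game is induced by a strategy that opens and ends
with 0. Parts 1 and 2 follow.

It remains to consider the sub-games. Let $2\leq r<l$. Every strategy in $(G,r)$
is consistent with $r-1$ $P$-hits of weight $M$. The argument above, with the
first case of Claim \ref{trigger}, shows that its regret is at least
$(r-1)(3g+M)$. By (\ref{one}), every strategy that ends with 0 is therefore
rationally competitive in $(G,r)$. For $r=1$, column 0 has regret 0. Hence any
rationally competitive strategy in $(G,l)$ that ends with 0 is perfect.
\end{proof}

\section{Rational competitive analysis in repeated games: lower bounds}

We can now show that no efficient rule derives a rationally competitive strategy
from the stage game, even if the size of that game is fixed. Only its payoffs and
the number of rounds vary. Gurvich and Vyalyi \cite{GV} used the time hierarchy
theorem in a similar way for a fixed subtraction game.

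\begin{theorem}\label{exp}
There are constants $m$ and $\gamma>0$ with the following property. Consider
games $(G,l)$ with two columns and at most $m$ rows, where the payoffs and $l$
are written in binary. Deciding whether $R(G,l)$ is at least a given integer is
EXPTIME-hard, and cannot be done in time $l^{\gamma}N^{O(1)}$. The same holds for
finding the first column of a rationally competitive strategy.
\end{theorem}

\begin{proof}
By padding, $\mathrm{DTIME}(2^{O(n)})$ contains an EXPTIME-hard language. By the
time hierarchy theorem, it contains a language outside $\mathrm{DTIME}(2^n)$. Let
$A$ be the disjoint union of the two. Since $\mathrm{DTIME}(2^{O(n)})$ equals
alternating linear space \cite{CKS}, $A$ is accepted by a one-tape alternating
machine that uses linear space. By adding a clock we may assume that all its
branches halt within $2^{O(n)}$ steps.

Apply the usual simulation by counters \cite{Min}, in which the two halves of the
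tape are stored as integers and a third counter serves for multiplication and
division. We obtain a fixed program with three non-negative counters. Its
instructions are increments, binary existential and universal branchings,
``accept'', ``reject'', and tests of the form ``if counter $j$ is zero go to $q'$,
else decrement it and go to $q''$''. An input of length $n$ is coded in the
initial counters. All branches halt within $J=2^{O(n)}$ steps, and the counters
never exceed $J$.

We turn this program into a counter game. The agent's bit resolves universal
branchings, and the opponent resolves existential ones. At ``reject'' there are
no moves. At ``accept'' the opponent may repeatedly add any
$z\in\{-1,0,1\}^3$, and may halt. A test of counter $j$ takes two steps. First
the opponent either declares ``zero'', or declares ``positive'' and decrements
the counter. Then the agent either lets the program continue accordingly (bit 0),
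or calls an audit (bit 1). In an audit the opponent may halt, and before that he
may repeatedly add any $z$ with $z_j=0$ if he declared ``zero'', or with
$z_j\leq0$ if he declared ``positive''. Thus he can win an audit exactly when his
declaration was true.

If the input is in $A$, the opponent follows an accepting strategy and declares
truthfully. He reaches ``accept'' or an audit within $2J$ steps, and wins within
$J+1$ more. If the input is not in $A$, the agent follows a rejecting strategy
and audits the first false declaration, so the opponent never wins.

Apply Claim \ref{counter} with $L=3J+1$, and then Theorem \ref{reduction}. The
input is in $A$ if and only if $R(G,l)\geq\Theta-1$, and if and only if the
rationally competitive strategies open with column 1. The states and moves of the
counter game do not depend on the input, so the number of rows is bounded by a
constant, and $N=O(n)$. Also, $l\leq2^{cn}$ for a constant $c$. With
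$\gamma=1/(2c)$, an algorithm with running time $l^\gamma N^{O(1)}$ would decide
$A$ in time $2^{n/2}n^{O(1)}$, which is impossible.
\end{proof}

Two columns are clearly the minimum for such a result. If the number of rows may
grow, the problem is hard already for short horizons.

\begin{theorem}\label{pspace}
With $l$ in unary, both problems of Theorem \ref{exp} are PSPACE-hard for games
with two columns and an unrestricted number of rows.
\end{theorem}

\begin{proof}
Take a quantified Boolean formula in conjunctive normal form, and use one counter
for each variable. In the order of quantification, each counter is set to 0 or 1.
The agent's bit sets the universal variables, and the opponent sets the
existential ones. The clauses are then offered one at a time, until the agent
selects one by naming 1; the last clause is selected by default. The opponent
picks a literal of this clause, say the one asserting $x_j=v$. He then passes
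over the counters, subtracts $v$ from counter $j$ and 0 or 1, as he wishes, from
each of the others, and halts. He can force a win if and only if the formula is
true. The game has polynomial size and polynomial length, so Claim \ref{counter}
and Theorem \ref{reduction} apply.
\end{proof}

The strategies prescribed in \cite{Ten} look only at the number of the round. Say
that a strategy {\em uses $K$ memory states} if it is implemented by an automaton
with $K$ states that reads the opponent's rows, and whose outputs and transitions
may depend arbitrarily on the number of the round. The prescribed strategies use
one state.

\begin{theorem}
For every $n\geq2$ there is a game with two columns, $O(n^2)$ rows and payoffs of
$O(n^2\log n)$ bits, such that for $l=2n+4$ every rationally competitive strategy
uses at least $2^{n-1}$ memory states.
\end{theorem}

\begin{proof}
Consider the following counter game of length $2n+2$. In the first $n$ steps the
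opponent writes a word $x\in\{0,1\}^n$ into $n$ counters. In the next step he
picks an index $j$, and in the step after that the agent's bit $b$ is recorded.
In the last $n$ steps the opponent subtracts $1-b$ from counter $j$ and 0 or 1
from each of the others, and halts. He can succeed exactly when $b\neq x_j$. So
the agent wins, and part 2 of Theorem \ref{reduction} applies to the
corresponding repeated game.

Suppose that a rationally competitive strategy uses fewer than $2^{n-1}$ states.
For each $x$, feed it $F_0$ and then the rows of the legal moves that write $x$.
The counter game is now in one of two copies of the same state, depending on the
agent's last bit. So two words $x\neq y$ lead to the same copy and to the same
memory state. Choose $j$ with $x_j\neq y_j$. In both plays the agent's next
column is the same, the same row picks $j$, and the agent then names the same bit
$b$. In one of them $b$ is wrong, and the opponent can reach the target. This
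contradicts the fact that the induced strategy is winning.
\end{proof}

\section{The gap condition}

In the games of section 4 the agent has a constant gap, while the opponent has
gap $1+\frac1{8l}$. We now show that the opponent's gap controls the complexity
of the problem.

\subsection{Upper bounds}

Let $G$ be any game as in section 2. Define costs $c=h_2-u_2$ and losses
$\lambda=h_1-u_1$. Let $\delta=\min_a\max_b c(a,b)$, and call the row that
attains this minimum {\em safe}. Let $a^*$ be the row that contains the cost 0.
Write a strategy of the opponent as $(a,(\sigma_b)_b)$, where $a$ is its first
row and $\sigma_b$ is its continuation after column $b$. Let $low(\sigma)$ be the
least total cost of a play consistent with $\sigma$. The following is a version,
for our setting, of the characterizations in \cite{Ber,BPRS,BGRS}.

\begin{claim}\label{char}
A strategy $\sigma$ is rational if and only if the following holds at every
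history. If $r$ rounds remain and the continuation of $\sigma$ is
$(a,(\sigma_b)_b)$, then for each row $a'\neq a$ there is a column $b$ with
\begin{equation}\label{star}
c(a,b)+low(\sigma_b)<c(a',b)+(r-1)\delta .
\end{equation}
\end{claim}

\begin{proof}
If the condition fails for $a'$, switch at that history to $a'$, followed by the
safe row in all later rounds. This is never worse. It is sometimes better: for
$r=1$ because the costs are distinct, and for $r\geq2$ because the safe row has
an entry below $\delta$.

Conversely, let $\tau\neq\sigma$. Take a shortest history at which they differ,
and let $\tau$ play $a'$ there. Let the agent lead to this history and play the
column $b$ of (\ref{star}). If he sees $a$, he continues so as to realize
$low(\sigma_b)$. If he sees $a'$, he makes $\tau$ pay at least $\delta$ in each
later round. Against this agent $\tau$ is strictly worse than $\sigma$.
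\end{proof}

\begin{theorem}\label{upper}
The value $R(G,l)$ can be computed in space polynomial in $N$ and $l$. If the
opponent has gap $1+\varepsilon$, $0<\varepsilon\leq1$, then it can be computed
in time $N^{O(1/\varepsilon)}$, even with $l$ in binary.
\end{theorem}

\begin{proof}
Call two plays {\em compatible} if some strategy of the opponent is consistent
with both, and {\em feasible} if some rational strategy is. The {\em completion}
of a compatible pair follows the two plays, and plays $a^*$ at all other
histories. The strategy ``always $a^*$'' satisfies the condition of Claim
\ref{char} and has $low=0$. Moreover, decreasing $low(\sigma_b)$ preserves
(\ref{star}). Hence a compatible pair is feasible if and only if its completion
satisfies the condition along the two plays. This can be checked in time
polynomial in $N$ and $l$.

Let $V(\pi)$ be the maximum of $U_1(\pi')-U_1(\pi)$ over the feasible pairs
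$(\pi,\pi')$, or $-\infty$ if there are none. Then $R(s)$ is the maximum of $V$
over the plays consistent with $s$, and therefore
\begin{equation}\label{tree}
R(G,l)=\min_{b_1}\max_{a_1}\cdots\min_{b_l}\max_{a_l}
V\big((a_1,b_1),\ldots,(a_l,b_l)\big).
\end{equation}
Evaluating this expression depth first proves the first statement.

Now assume the gap. Then $\delta\geq h_2-sh_2\geq\varepsilon h_2/2$, so
$k\delta>2h_2$ for $k=\lceil4/\varepsilon\rceil+1$. If $l\leq k$, we evaluate
(\ref{tree}) directly in time $N^{O(k)}$. Let $l>k$, and call the last $k$ rounds
of a play its {\em tail}. From any history with $r>k$ rounds left, the agent can
leave both plays of a compatible pair within two rounds. So the completion has
$c(a,b)+low(\sigma_b)\leq2h_2$ for some $b$, and (\ref{star}) holds there. Thus
feasibility constrains only the tails. If the plays agree before their tails, the
tails must be a feasible pair in $(G,k)$. Otherwise each tail must be consistent
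with some rational strategy in $(G,k)$.

As in \cite{FLR,HPR}, we keep track of the best alternative so far. Given $\pi$,
let $D_t$ be the largest advantage in the first $t$ rounds of a compatible play
that differs from $\pi$ in these rounds. Then $D_0=-\infty$, and since
$\min\lambda=0$,
\[
D_t=\max\Big\{D_{t-1}+\lambda(a_t,b_t),\
\lambda(a_t,b_t)-\min_{b\neq b_t}\lambda(a_t,b)\Big\}.
\]
By the previous paragraph, $V(\pi)$ is determined by $D_{l-k}$ and the tail of
$\pi$. It is non-decreasing in $D_{l-k}$, and can be computed from these data in
time $N^{O(k)}$. Also, $D_t$ is non-decreasing in $D_{t-1}$. So in the first
$l-k$ rounds of (\ref{tree}) both sides may optimize $D_t$ greedily. This gives
$D_t=\min_b\max\{D_{t-1}+\alpha_b,\beta_b\}$, where
\[
\alpha_b=\max_a\lambda(a,b),\qquad
\beta_b=\max_a\Big(\lambda(a,b)-\min_{b'\neq b}\lambda(a,b')\Big)\leq\alpha_b .
\]
We get $D_1=\min_b\beta_b$, and $D_t=D_{t-1}+\min_b\alpha_b$ for $t\geq2$. The
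latter is immediate if $D_{t-1}\geq0$. Otherwise some column has
$\beta_b=D_1\leq D_{t-1}<0$; it is strictly dominant, and so it also minimizes
$\alpha_b$. Hence $D_{l-k}$ is available in closed form, and the last $k$ rounds
of (\ref{tree}) take time $N^{O(k)}$.
\end{proof}

Together with Theorem \ref{pspace}, this shows that for unary $l$ deciding
whether $R(G,l)$ is at least a given integer is PSPACE-complete. Notice also that
if the opponent is unrestricted, then all compatible pairs count, and the same
computation gives the minimax regret
$\max\{0,\min_b\beta_b+(l-1)\min_b\alpha_b\}$. The hardness in section 5 is
therefore due entirely to the rationality assumption.

\subsection{A matching lower bound}

The exponential time hypothesis (ETH) states that, for some $\eta>0$, 3-SAT on
$n$ variables cannot be solved in time $O(2^{\eta n})$. In the next theorem the
agent may also randomize. His regret against a strategy of the opponent is then
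taken in expectation.

\begin{theorem}\label{eth}
For games with two columns and $l$ in unary, deciding whether $R(G,l)=0$ is
coNP-hard. Under ETH there is $\gamma>0$ such that, for every sufficiently small
$\varepsilon>0$, this cannot be decided in time $O(N^{\gamma/\varepsilon})$ on
the games in which both players have gap $1+\varepsilon$. Both statements also
hold for a randomizing agent.
\end{theorem}

\begin{proof}
Take the game of section 4, and change the agent's loss in column 1 to
$C=\Theta-2$ in every row. Let his payoff be $C$ minus his loss. He now has gap
$1+g/C$, so both players have gap $1+\frac1{8l}$. The rational strategies of the
opponent are unchanged. Any play that uses column 1 has total loss at least
$C-(l-1)g$. We claim that the rational regret is zero if and only if $B$ is not a
sum of $L$ elements of $W_0$, with repetitions allowed.

Suppose that it is not such a sum, and let the agent always play 0. The bounds
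(\ref{one}) and (\ref{two}) on $X$ involve only the losses in the actual play, so
they still give $X\leq\Theta-2$ against every rational strategy. His total loss
is at most the total charge, which is at most $C-(l-1)g$. So his regret is zero.

Suppose that $B$ is such a sum. Let $\pi$ be a play in column 0 that consists of
an $F_0$-hit, $L$ $P$-hits of total weight $B$, and $(T,0)$. Against
$\sigma_\pi$, opening with 1 and then playing 0 loses $C-(l-1)g$. Always playing
0 loses $\Theta-(l-1)g$, and any other play that opens with 0 loses at least
$C-(l-2)g$. So every best reply to $\sigma_\pi$ opens with 1. Every best reply to
``always $Z$'' opens with 0. Both of these strategies are rational, so even a
randomizing agent has positive rational regret.

Now take an instance of Subset Sum with $n$ items and target $y$. Split the items
into groups $0,\ldots,L-1$ of size at most $\lceil n/L\rceil$, as is customary in
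lower bounds for $k$-SUM (cf.\ \cite{PW}). Let $S$ exceed both $y$ and $L$ times
the sum of all items. Let $W_0=W_1$ consist of the numbers $x+S(L+1)^j$, where
$x$ is the sum of a subset of group $j$, and let $B=y+S\sum_{j<L}(L+1)^j$.
Comparing digits, we see that $L$ weights add up to $B$ exactly when there is one
from each group and the chosen subsets add up to $y$. Taking $L=n$ proves
coNP-hardness.

By the sparsification lemma \cite{IPZ} and the standard reduction from 3-SAT, ETH
implies that for some $\eta'>0$ Subset Sum with $n$ items of $O(n)$ bits cannot
be solved in time $O(2^{\eta' n})$. Given a small $\varepsilon$, take
$l=\lfloor1/(8\varepsilon)\rfloor$, so that $L\geq1/(16\varepsilon)$. Both
players have gap $1+\varepsilon$. The length of the game's description, and the
time to construct it, are at most $2^{16\varepsilon n}n^{O(1)}$. With
$\gamma=\eta'/32$ and $\varepsilon\leq\gamma$, an algorithm with running time
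$O(N^{\gamma/\varepsilon})$ would solve Subset Sum in time
$2^{\eta' n/2}n^{O(1)}$, a contradiction.
\end{proof}

An approximation within any multiplicative factor tells zero from non-zero. So
the bounds of Theorem \ref{eth} apply to approximating the rational regret as
well.

\section{Conclusion}

The gap condition of \cite{Ten} is more than a technical convenience. In
two-player games in which the opponent's payoffs are distinct, the factor 2 can
be replaced by any fixed $1+\varepsilon$ while the rational regret stays
computable in polynomial time. Under ETH the degree of the polynomial must grow
like $1/\varepsilon$. Without the condition, the problem is intractable
unconditionally, even for stage games of a fixed size.

Some questions remain. For binary $l$ we have placed the problem between EXPTIME
and EXPSPACE, but have not determined its exact complexity. The results of
section 5 concern exact optimization by a deterministic agent, and use large
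payoffs. We do not know whether they persist when the agent may randomize, or
when he accepts an additive error that is a small fraction of the range of his
payoffs.

\begin{thebibliography}{99}

\bibitem{AR} A.~Arul and J.~Reichert. The complexity of robot games on the
integer line. In {\em Proc.\ QAPL}, 2013. arXiv:1301.7700.

\bibitem{BGRS} N.~Basset, G.~Geeraerts, J.-F.~Raskin, and O.~Sankur.
Admissibility in concurrent games. In {\em Proc.\ ICALP}, 2017.
arXiv:1702.06439.

\bibitem{BD} E.~Ben-Porath and E.~Dekel. Signaling future actions and the
potential for sacrifice. {\em Journal of Economic Theory}, 57, 1992.

\bibitem{Ber} D.~Berwanger. Admissibility in infinite games. In {\em Proc.\
STACS}, 2007.

\bibitem{Myth} C.~Borgs, J.~Chayes, N.~Immorlica, A.~T.~Kalai, V.~Mirrokni, and
C.~Papadimitriou. The myth of the folk theorem. In {\em Proc.\ STOC}, 2008.

\bibitem{BE} A.~Borodin and R.~El-Yaniv. {\em Online Computation and Competitive
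Analysis}. Cambridge University Press, 1998.

\bibitem{BPRS} R.~Brenguier, G.~A.~P\'erez, J.-F.~Raskin, and O.~Sankur.
Admissibility in quantitative graph games. In {\em Proc.\ FSTTCS}, 2016.
arXiv:1611.08677.

\bibitem{CKS} A.~K.~Chandra, D.~C.~Kozen, and L.~J.~Stockmeyer. Alternation.
{\em Journal of the ACM}, 28, 1981.

\bibitem{FLR} E.~Filiot, T.~Le Gall, and J.-F.~Raskin. Iterated regret
minimization in game graphs. In {\em Proc.\ MFCS}, 2010. arXiv:1002.1456.

\bibitem{GV} V.~Gurvich and M.~Vyalyi. Computational hardness of
multidimensional subtraction games. arXiv:2001.03962, 2020.

\bibitem{HP} J.~Y.~Halpern and R.~Pass. Iterated regret minimization: a new
solution concept. {\em Games and Economic Behavior}, 74, 2012.

\bibitem{HPR} P.~Hunter, G.~A.~P\'erez, and J.-F.~Raskin. Reactive synthesis
without regret. {\em Acta Informatica}, 54, 2017. arXiv:1504.01708.

\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have
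strongly exponential complexity? {\em Journal of Computer and System Sciences},
63, 2001.

\bibitem{JSL} M.~Jurdzi\'nski, J.~Sproston, and F.~Laroussinie. Model checking
probabilistic timed automata with one or two clocks. {\em Logical Methods in
Computer Science}, 4(3), 2008.

\bibitem{LW} U.~Larsson and J.~W\"astlund. From heaps of matches to the limits
of computability. {\em Electronic Journal of Combinatorics}, 20(3), 2013.

\bibitem{Min} M.~Minsky. {\em Computation: Finite and Infinite Machines}.
Prentice-Hall, 1967.

\bibitem{Osb} M.~J.~Osborne. Signaling, forward induction, and stability in
finitely repeated games. {\em Journal of Economic Theory}, 50, 1990.

\bibitem{PW} M.~P\u{a}tra\c{s}cu and R.~Williams. On the possibility of faster
SAT algorithms. In {\em Proc.\ SODA}, 2010.

\bibitem{Ten} M.~Tennenholtz. Rational competitive analysis. arXiv:cs/0112015,
2001.

\bibitem{vD} E.~van Damme. Stable equilibria and forward induction.
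{\em Journal of Economic Theory}, 48, 1989.

\end{thebibliography}

\end{document}
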